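# Near-Optimal Low Rank Approximation of Every Submatrix at Sub-linear Access Cost after a Single Pre-processing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm that reads few entries of a matrix cannot compute its accurate low rank approximation (*LRA*) in the worst case. We prove that one pre-processing removes this obstacle for exponentially many matrices at once. Every real $n\times n$ matrix $M$ has an index of $O(n^{3/2}\sqrt{\rho\log n}/\epsilon)$ numbers with the following property. For any submatrix of $M$, a deterministic algorithm reads the index and a comparable number of entries, and outputs a rank-$\rho$ approximation whose Frobenius error is within a factor $1+\epsilon$ of optimal for that submatrix. The same holds for any finite family of $n\times n$ linear transforms of $M$ with descriptions of size $O(n)$, if entries of the transformed matrix are read. The exponent $3/2$ is optimal when the index is measured in bits.

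These bounds count accesses rather than flops, and the index is found by exhaustive search. For a sequence of inputs fixed in advance, we give a randomized polynomial time variant that allows a small additive error and reads $M$ again only a limited number of times. For submatrices and slowly growing $\rho$ and $1/\epsilon$, a randomized algorithm also reduces the flops per input to $n^2/2^{\Omega((\log n)^{1/3})}$.

**Key Words:** Low rank approximation, Sub-linear cost, Submatrices, Pre-processing, A posteriori error estimation

**2020 Math. Subject Classification:** 65F55, 65Y20, 68P05, 68Q17

## 1 Introduction

**(1) LRA at sub-linear cost: the obstacle.** Cross-Approximation algorithms compute LRA from a small fraction of the entries, usually for many blocks of one matrix $M$ [T00], [B00]. Pan, Luan, Svadlenka and Zhao [PLSZ19] also apply such algorithms to growing submatrices of $M$ and to products $XMY$ with sparse multipliers. They observe that no algorithm of this kind can distinguish the zero matrix from all *δ-matrices*, which have a single nonzero entry. They therefore pass from the *primal* problem, with a worst case input, to a *dual* problem, with a random input.

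Other guarantees also restrict the input. They cover incoherent matrices [CD13], positive semidefinite matrices [MW17], [BCW20], and Toeplitz or Hankel subclasses of the latter [MS24], [KMS25]. See [EKN26] for a recent account.

We keep $M$ arbitrary and ask whether the price of reading it can be paid once for all the matrices derived from it. An $n\times n$ matrix has about $4^n$ submatrices. Each may hide its own δ-matrix, and its optimal error may be arbitrarily smaller than that of $M$. A random sketch $MG$, as in [CW09], serves different sets of rows but only one set of columns. The decomposition of [FK99] serves all submatrices, but with an error proportional to $\|M\|_F$.

**(2) Earlier and new progress.** The closest earlier results concern the question whether a submatrix of a Boolean matrix vanishes. Larsen and Williams [LW17] answer it with about $n^{7/4}$ stored bits and accesses, or in amortized time $n^2/2^{\Omega(\sqrt{\log n})}$. Chakraborty, Kamma and Larsen [CKL18] reduce the former bound to about $n^{3/2}$, and prove this optimal for Boolean matrix-by-vector products. We know of no earlier subquadratic bound for relative error LRA of all submatrices. We prove the following.

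- *Deterministic LRA* (Theorem 4.1). Let a finite family of $m\times n$ matrices depend linearly on $N$ unknown numbers, and let each member have a name of $D$ cells. An index of $O((N/t)(D+m+n)\rho\epsilon^{-2}\log N)$ cells and $O(t)$ entries of any member determine its $(1+\epsilon)$-optimal LRA in the Frobenius norm. No spectral gap, incoherence, or closeness to low rank is assumed.
- *Optimality* (Theorem B.1). For submatrices and fixed $\rho$ and $\epsilon$, the resulting trade-off "index size × entries read ≈ $n^3$" is optimal up to logarithmic factors, for indices of between $n$ and $cn^2/\log n$ bits.
- *Error estimation and polynomial time* (Section 5). A random supplement to the index estimates the error of any fixed LRA. For a sequence of inputs fixed in advance, and with an additive error tolerance, the index can be built along the way in polynomial time.
- *Sub-linear arithmetic cost* (Theorem 6.1). For submatrices and $\rho,1/\epsilon\le\Gamma=2^{c(\log n)^{1/3}}$, a randomized algorithm needs only $O(n^2/\Gamma)$ flops and memory cells after pre-processing.

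**(3) Three limitations.**

(a) Pre-processing reads all of $M$. In Theorems 4.1 and 6.1(i) it also examines the whole family.

(b) Outside Section 6, the flops and the working memory are polynomial but not sub-linear.

(c) Our costs are sub-linear in the size of $M$, so a small submatrix may be read completely. Under the spectral norm we obtain only the mixed bound in (4.2). We do not claim optimal dependence on $\rho$ and $\epsilon$, and we report no numerical tests.

**(4) How far can these limitations be removed?** The δ-matrices make one reading of $M$ unavoidable. Theorems 5.1 and 6.1(ii) replace exhaustive search by a limited number of further readings. Reducing the running time of the latter algorithm to $n^{2-\Omega(1)}$ bit operations would refute the Online Matrix-Vector conjecture (Remark 6.1).

**(5) Techniques and their sources.** Our main tool is Theorem 3.1. It says that any finite family of positive semidefinite forms has a few members whose sum dominates every member outside a few dimensions, regardless of scaling. For diagonal forms this is essentially the theorem on approximately stable committees of [JMW20], which builds on the stable lotteries of [CJMW20] and loses no logarithm. We treat noncommuting forms by combining the symmetry argument of [CLMMPS15] with the matrix mean studied in [S16].

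Stage 1 of our pre-processing adapts the greedy covering of [LW17] and [CKL18], and stage 3 is the iteration of [FK99]. Section 6 follows the plan of [LW17] and uses probabilistic polynomials [T93] as in [AW17].

**(6) Organization of the paper.** Section 2 and Appendix A contain background. Section 3 proves the theorem on quadratic forms, and Section 4 applies it to LRA. Section 5 treats error estimation and polynomial time pre-processing. Section 6 treats flops, and Appendix B proves the lower bound.

## 2 Some background for LRA

### 2.1 Notation and the model

We write $\|\cdot\|$ for the spectral and Euclidean norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $A^*$ for the transpose. Fix $\rho\ge1$ and $0<\epsilon\le1$. Let $A_\rho$ be the $\rho$-truncation of the SVD of $A$, and let $\tau(A):=\|A-A_\rho\|_F$. Arithmetic is exact, and the SVD counts as an operation of polynomial cost.

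**Definition 2.1.** A *linear family* is a finite set of linear maps $T_q:\mathbb R^N\to\mathbb R^{m\times n}$, where $N\ge2$. Each *query* $q$ has a name of at most $D$ cells, from which the $mn\times N$ matrix of $T_q$ can be computed in polynomial time. For a data vector $x\in\mathbb R^N$ write
$$A_q:=T_qx,\qquad \tau_q:=\tau(A_q).$$
*Pre-processing* maps $x$ to an *index*. A query algorithm receives $q$ and the index and reads some entries of $A_q$. Its *access cost* is the size of the index plus the number of entries read.

**Example 2.1.** Let $x=M\in\mathbb R^{n\times n}$, and let the entries of $X$ and $Y$ belong to any fixed finite floating point format.

(a) The products $XMY$ with diagonal $X$ and $Y$ form a family with $D=O(n)$. It includes all submatrices, padded with zeros.

(b) Allow $b$ nonzero entries in each row of $X$ and each column of $Y$, as in the abridged Hadamard multipliers of [PLSZ19]. Then $D=O(bn)$, and each entry of $XMY$ involves at most $b^2$ entries of $M$.

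(c) The displacements $XM-MY$ form a linear family. So do the unfoldings of the subtensors of a tensor, padded to a common size.

### 2.2 Two auxiliary results

**Lemma 2.1.** *Let $\|A-\widehat A\|\le\gamma$, $\operatorname{rank}B\le\rho$, and $\|\widehat A-B\|_F^2\le\tau(\widehat A)^2+\Delta$. Then*
$$\|A-B\|_F\le\tau(A)+\sqrt{8\rho}\,\gamma+\sqrt\Delta .$$
*Furthermore $\|A-\widehat A_\rho\|\le\sigma_{\rho+1}(A)+2\gamma$.*

*Proof.* Write $a=\|A-B\|_F$ and $\tau=\tau(A)$. The matrix $A_\rho-B$ has rank at most $2\rho$ and Frobenius norm at most $a+\tau$. Hence
$$a^2-\tau^2=\|\widehat A-B\|_F^2-\|\widehat A-A_\rho\|_F^2+2\langle A-\widehat A,A_\rho-B\rangle\le\Delta+\sqrt{8\rho}\,\gamma(a+\tau).$$
If $a\le\sqrt\Delta$ we are done. Otherwise divide by $a+\tau$. The last claim follows from $\sigma_{\rho+1}(\widehat A)\le\sigma_{\rho+1}(A)+\gamma$. □

**Theorem 2.1.** [CNW16, Theorem 5]. *If $\|Z\|\le1$ and $\|Z\|_F^2\le k$, where $k\ge1$, then a deterministic polynomial time algorithm finds a diagonal matrix $W$ with $O(k)$ nonzero entries such that $\|Z^*Z-Z^*W^2Z\|\le1/2$.*

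The next lemma is a form of the ridge leverage score bound (cf. [CMM17]).

**Lemma 2.2.** *For a matrix $T$ and a positive integer $t$ define $\theta\ge0$ by*
$$\theta^2=\frac1{2t}\sum_{i>2t}\sigma_i^2(T). \tag{2.1}$$
*In polynomial time one can select $O(t)$ rows of $T$ such that $\|T(I-\Pi)\|\le\theta$, where $\Pi$ is the orthogonal projector onto their span.*

*Proof.* If $\theta=0$, select a row basis. Otherwise $Z=T(T^*T+\theta^2I)^{-1/2}$ satisfies $\|Z\|\le1$ and $\|Z\|_F^2\le4t$. Select the rows in the support of the matrix $W$ of Theorem 2.1.

Let $\Pi z=0$ and $w=(T^*T+\theta^2I)^{1/2}z$. Then $WZw=WTz=0$, and so
$$\|Tz\|^2=\|Zw\|^2\le\tfrac12\|w\|^2=\tfrac12(\|Tz\|^2+\theta^2\|z\|^2).$$
Thus $\|Tz\|\le\theta\|z\|$. □

## 3 A few quadratic forms nearly dominate a whole family

For $N\times N$ matrices $G\succeq0$ and $H\succ0$ define
$$d(G,H):=\operatorname{tr}\big(G(G+H)^{-1}\big)=N-\operatorname{tr}\big(H(G+H)^{-1}\big).$$
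This equals $\sum_i\mu_i/(1+\mu_i)$ for the eigenvalues $\mu_i$ of $H^{-1}G$. It is a smoothed count of the directions in which $G$ exceeds $H$. The two expressions show that $d$ is nonincreasing in $H$ and nondecreasing in $G$. It is invariant under a simultaneous congruence of $G$ and $H$.

**Theorem 3.1.** *Let $\{G_q\}$ be a finite family of $N\times N$ positive semidefinite matrices, and let $t,\delta>0$. There are $L\le(2N/t)\lceil16\ln(2N)\rceil$ members, not necessarily distinct, such that*
$$d\big(G_q,\ \delta I+G_{q_1}+\dots+G_{q_L}\big)\le t\quad\text{for all }q.$$

*Proof.* Put $\ell=\lfloor2N/t\rfloor$ and $h=\lceil16\ln(2N)\rceil$. Call a matrix of the form $S=(\delta/h)I+G_{q_1}+\dots+G_{q_\ell}$ a *short sum*.

*Step 1: a random short sum.* Draw $q_0,\dots,q_\ell$ independently from any one distribution on the family, and let $\Sigma=\sum_{i=0}^\ell G_{q_i}$. By symmetry,
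$$\mathbb E\,d(G_{q_0},S)=\frac1{\ell+1}\,\mathbb E\operatorname{tr}\big(\Sigma(\Sigma+(\delta/h)I)^{-1}\big)\le\frac N{\ell+1}\le\frac t2 .$$
The minimax theorem for finite games now gives a distribution on short sums such that
$$\mathbb E\,d(G_q,S)\le t/2\quad\text{for every }q. \tag{3.1}$$

*Step 2: its mean.* On positive definite matrices $X$ consider the function
$$\mathbb E\ln\det(X+S)-\tfrac12\ln\det X .$$
It is at least $\sum_i\big(\ln(\lambda_i+\delta/h)-\frac12\ln\lambda_i\big)$, where $\lambda_i$ are the eigenvalues of $X$. Each term is bounded below and tends to infinity as $\lambda_i\to0$ or $\lambda_i\to\infty$. Hence the function has a minimizer, and there $\mathbb E(X+S)^{-1}=\frac12X^{-1}$.

Apply the congruence by $X^{-1/2}$ to all the matrices $G_q$ and $S$. This preserves (3.1) and gives
$$\mathbb E(I+S)^{-1}=\mathbb E\,S(I+S)^{-1}=\tfrac12I. \tag{3.2}$$

*Step 3: the mean nearly dominates every member.* Let $G=G_q$ and $G'=G(I+G)^{-1}$. Then $G'\preceq G$ and $G'\preceq I$, so
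$$d(G,S)\ge d(G',S)\ge\operatorname{tr}\big(G'(I+S)^{-1}\big).$$
Take expectations and use (3.1) and (3.2). This gives $d(G,I)=\operatorname{tr}G'\le t$.

*Step 4: a few samples dominate the mean.* Draw independent copies $S_1,\dots,S_h$ of $S$. The matrices $S_i(I+S_i)^{-1}$ lie between $0$ and $I$. By (3.2) and Theorem A.1(i), their sum is at least $(h/4)I\succeq I$ with probability at least $1-Ne^{-h/16}\ge1/2$.

For such an outcome $H=S_1+\dots+S_h\succeq I$. Thus $d(G_q,H)\le d(G_q,I)\le t$ for all $q$. In the original coordinates $H$ has the required form, with $L=h\ell$. □

## 4 Deterministic LRA of all matrices of a linear family

### 4.1 Summaries

Fix an integer $t$ with $1\le t\le N$. A *summary of $x$ of length $L$* consists of:

- linear equations defining an affine space $x+V$, where $V\subseteq\mathbb R^N$ is a subspace;
- a number $\delta>0$ with $\delta\|x\|^2\le1$;
- triples $(q_l,B_l,s_l)$ for $l=1,\dots,L$, with $s_l>0$, $\operatorname{rank}B_l\le\rho$, and $\|A_{q_l}-B_l\|_F\le4s_l$.

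Let $\bar T_q$ be the restriction of $T_q$ to $V$. Let $\widehat x$ minimize
$$\Phi(z)=\delta\|z\|^2+\sum_l\|T_{q_l}z-B_l\|_F^2/s_l^2$$
over $z\in x+V$. Define an operator on $V$ and a vector in $V$ by
$$H=\delta I+\sum_l\bar T_{q_l}^*\bar T_{q_l}/s_l^2,\qquad e=H^{1/2}(x-\widehat x).$$
Apply Lemma 2.2 to $\bar T_qH^{-1/2}$, whose rows correspond to the entries of $A_q$. Denote the results by $\theta_q$ and $\Pi_q$, and put
$$K_q=\bar T_qH^{-1/2}(I-\Pi_q),\qquad\text{so that}\quad\|K_qz\|_F\le\theta_q\|z\|\ \text{ for all }z\in V. \tag{4.1}$$
All choices are made by fixed rules. Thus $\widehat x$, $H$, $\theta_q$, $\Pi_q$ and $K_q$ depend only on the summary and on $q$.

**Lemma 4.1.**

*(i) $\|e\|^2\le16L+1$.*

*(ii) The matrix $Y_q:=A_q-K_qe$ can be computed from the summary and $O(t)$ entries of $A_q$, whose positions depend only on the summary and on $q$.*

*(iii) If $s>0$ and $d(\bar T_q^*\bar T_q/s^2,H)\le t$, then $\theta_q\le s$.*

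*Proof.* (i) We have $\Phi(\widehat x)+\|e\|^2=\Phi(x)\le1+16L$.

(ii) We have $A_q-T_q\widehat x=\bar T_qH^{-1/2}e$. The selected entries of $A_q$ therefore give the inner products of $e$ with the selected rows, and these determine $\Pi_qe$. Finally $Y_q=T_q\widehat x+\bar T_qH^{-1/2}\Pi_qe$.

(iii) The singular values of $\bar T_qH^{-1/2}$ satisfy $\sum_i\sigma_i^2/(\sigma_i^2+s^2)\le t$. Hence $\sigma_i<s$ for $i>2t$, and so $\sum_{i>2t}\sigma_i^2/(2s^2)\le t$. Compare with (2.1). □

### 4.2 The main theorem

**Theorem 4.1.** *For every linear family, every $x\in\mathbb R^N$ and every integer $1\le t\le N$, there is an index of*
$$O\Big(\frac Nt\,(D+m+n)\,\frac{\rho}{\epsilon^2}\,\log N\Big)$$
*cells with the following property. For every $q$, a deterministic polynomial time algorithm reads $O(t)$ entries of $A_q$, all chosen at once, and outputs a matrix $B$ of rank at most $\rho$ such that*
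$$\|A_q-B\|_F\le(1+\epsilon)\tau_q,\qquad\|A_q-B\|\le\sigma_{\rho+1}(A_q)+\frac{\epsilon\,\tau_q}{\sqrt{2\rho}}. \tag{4.2}$$
*If $x$ and all $A_q$ have integer entries and $\|x\|,\|A_q\|_F\le\Lambda$ for some $\Lambda\ge2$, then the index consists of query names and of numbers with $O(\rho\log\Lambda+\log(m+n))$ bits.*

We prove the theorem by means of two algorithms. Put $\eta=\epsilon/\sqrt{8\rho}$.

**Algorithm 4.1.** [Pre-processing.]

INPUT: The family, the vector $x$, and the parameters $t,\rho,\epsilon$.

OUTPUT: An index that determines a summary and a vector $y\in V$.

COMPUTATIONS:

1. *Queries of exactly low rank.* Start with $V=\mathbb R^N$. While some $q$ has $\tau_q=0$ and $\operatorname{rank}\bar T_q>t$, store $q$ and a CUR decomposition of $A_q$ with $\operatorname{rank}A_q$ rows and columns, and replace $V$ by $V\cap\ker T_q$. The stored equations $T_qz=A_q$ define $x+V$.

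2. *The other queries.* For each $q$ with $\tau_q>0$, let $s_q$ be the power of 2 in $(\tau_q/2,\tau_q]$. Choose a power of two $\delta$ with $\delta\|x\|^2\le1$. Apply Theorem 3.1 on $V$ to the forms $\bar T_q^*\bar T_q/s_q^2$. (Select nothing if there are no such forms or $V=0$.) Store $\delta$. For each selected $q$, store $q$, $s_q$, and the factors of an LRA of $A_q$ with Frobenius error at most $2\tau_q$. This completes a summary.

3. *Correction.* Start with $y=0$. While some $q$ satisfies $\|K_q(e-y)\|>\eta\theta_q$, choose vectors $u,v$ of norm at most 1 with $u^*\big(K_q(e-y)\big)v\ge\eta\theta_q/2$. Store $(q,u,v)$ and replace $y$ by
$$y+\tfrac\eta2\varphi,\qquad\varphi=K_q^*(uv^*)/\theta_q .$$

**Algorithm 4.2.** [Query.]

INPUT: The index, a query $q$, and access to the entries of $A_q$.

OUTPUT: An LRA $B$ of $A_q$.

COMPUTATIONS: Recover $y$ from the index. Compute $Y_q$ by Lemma 4.1(ii). Output the $\rho$-truncation of $\widehat A=Y_q+K_qy$.

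**Correctness verification.** We claim that
$$\theta_q\le\tau_q\quad\text{for all }q. \tag{4.3}$$
If $\tau_q=0$, then $\operatorname{rank}\bar T_q\le t$ after stage 1, and so $\theta_q=0$. Otherwise stage 2 and Lemma 4.1(iii) give $\theta_q\le s_q\le\tau_q$.

When stage 3 stops, $\|A_q-\widehat A\|=\|K_q(e-y)\|\le\eta\tau_q$ for all $q$. Lemma 2.1 yields (4.2).

**Cost bounds.** Each step of stage 1 lowers $\dim V$ by more than $t$, so there are at most $N/t$ steps. Stage 2 selects $L=O((N/t)\log N)$ queries. Both stages store $O(D+\rho(m+n))$ cells per selected query.

In stage 3, bound (4.1) implies that $\theta_q>0$ and $\|\varphi\|\le1$. Also $\langle\varphi,e-y\rangle\ge\eta/2$. Hence each step lowers $\|e-y\|^2$ by at least $\eta^2/4$. By Lemma 4.1(i) there are at most $4(16L+1)/\eta^2$ steps, and each stores $D+m+n$ cells.

It remains to consider integer inputs. Stage 1 stores entries of $A_q$ and their indices. If $\tau_q>0$, then $A_q$ has a nonzero integer minor of order $\rho+1$. Thus $\sigma_1\cdots\sigma_{\rho+1}\ge1$, and $\tau_q\ge\Lambda^{-\rho}$. The stated precision therefore suffices for $\delta$, for $s_q$, and for rounded factors of $(A_q)_\rho$. For $u$ and $v$, round top singular vectors towards zero, keeping $O(\log(m+n))$ bits. Every later quantity is defined from the stored values, so rounding needs no further analysis. This proves Theorem 4.1. □

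**Corollary 4.1.** *For any $M\in\mathbb R^{n\times n}$, one pre-processing gives bounds (4.2) for all submatrices and all diagonal scalings of Example 2.1(a) at access cost*
$$O\big(n^{3/2}\sqrt{\rho\log n}/\epsilon\big).$$
*For the products of Example 2.1(b), with accesses counted in entries of $M$, the bound is multiplied by $b^{3/2}$.*

*Proof.* Take $N=n^2$ and $t=\lceil n^{3/2}\sqrt{(\rho\log n)/b}/\epsilon\rceil$, with $b=1$ in case (a). If $t>n^2$, read all of $M$. □

**Remark 4.1.** [Transition to CUR LRA.] Sample and rescale columns according to the leverage scores of $B$, taking $O(\rho\epsilon^{-2}\log(2\rho))$ of them in expectation. By [DMM08, Theorem 5], with probability at least 0.7 the sampling matrix $W$ satisfies
$$\|A_q-A_qW(BW)^+B\|_F\le(1+\epsilon)\min_X\|A_q-XB\|_F .$$
Repeat this for the rows, with $A_qW(BW)^+B$ in place of $B$. With probability at least 0.49 the result is a CUR LRA of rank at most $\rho$ with error at most $(1+\epsilon)^3\tau_q$. Only the sampled rows and columns are read.

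## 5 Error estimation and pre-processing in polynomial time

### 5.1 A random sketch and a posteriori error estimation

Let $A$ be a matrix with $\tau=\tau(A)$, and let $\theta\ge0$. Call a pair $(B,\tilde f)$ a *$\theta$-answer* if $\operatorname{rank}B\le\rho$ and $f:=\|A-B\|_F^2$ satisfies
$$\sqrt f\le\tau+\frac{\epsilon}{10}(\tau+\theta),\qquad|\tilde f-f|\le\frac{\epsilon}{100}(f+\theta^2). \tag{5.1}$$

**Lemma 5.1.** *Let $t\le mn$, $L\ge N/t$ and $0<\beta<1/2$. Given $x$ and a summary of length at most $L$, one can compute in expected polynomial time a random sketch of*
$$O\big(L(m+n)\rho\epsilon^{-2}\log N\,\log((m+n)/\beta)\big)$$
*cells with the following property. For each fixed $q$, with probability at least $1-\beta$, the summary, the sketch and $Y_q$ yield a $\theta_q$-answer for $A_q$. With the same probability they yield the estimate in (5.1) for any other fixed matrix $B$.*

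*Proof.* Write $K=K_q$ and $\theta=\theta_q$. Pad $e$ and $K$ with zeros to a dimension $N'$, a power of 2 with $N\le N'<2N$.

*Flattening* (cf. [AC09]). Let $r=1+\log_2N'$. Let $F$ be the orthogonal Hadamard matrix times a diagonal matrix of $2r$-wise independent random signs. It is described by $O(r)$ cells. The coordinates of $a=Fe$ satisfy $\mathbb E\,a_i^{2r}\le(2r\|e\|^2/N')^r$. By Markov's inequality and Lemma 4.1(i), with probability at least 1/2,
$$a_i^2\le\alpha/N'\ \text{ for all }i,\qquad\alpha:=4r(16L+1).$$
Repeat the choice until this holds.

*Sampling.* For a uniformly random $i$, let $z$ be $N'a_i$ times the $i$th column of $F^*$. One sample is stored as the pair $(i,a_i)$. Since $\alpha\ge N'/t$,
$$\mathbb Ez=e,\qquad\mathbb E\,zz^*\preceq\alpha I,\qquad\|z\|\le\sqrt{N'\alpha}\le\alpha(m+n).$$

*The approximation.* The $m\times n$ matrix $X=Kz$ has norm at most $\alpha(m+n)\theta$. For a unit vector $u$ and the coordinate vectors $c_1,\dots,c_n$, bound (4.1) gives
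$$\mathbb E\|X^*u\|^2=\sum_j\mathbb E\langle K^*(uc_j^*),z\rangle^2\le n\alpha\theta^2 .$$
Similarly $\|\mathbb EX^*X\|\le m\alpha\theta^2$.

Let $y$ be the average of $C\alpha(m+n)\rho\epsilon^{-2}\ln((m+n)/\beta)$ samples, for a large constant $C$. By Theorem A.1(ii), $\|K(y-e)\|\le\epsilon\theta/(10\sqrt{8\rho})$ with probability at least $1-\beta/2$. Lemma 2.1 then gives the first bound in (5.1) for $B=(Y_q+Ky)_\rho$.

*The estimate.* Let $y'$ and $y''$ be averages of $\nu=\lceil4\cdot10^4\alpha(m+n)/\epsilon^2\rceil$ further samples each. We can compute
$$\langle Y_q+Ky'-B,\ Y_q+Ky''-B\rangle=\langle A_q-B+\zeta',\ A_q-B+\zeta''\rangle .$$
Here $\zeta'=K(y'-e)$ and $\zeta''=K(y''-e)$ are independent and centered, with covariance at most $(\alpha/\nu)\theta^2I$. The computed number has mean $f$ and variance at most
$$2\frac\alpha\nu\theta^2f+mn\frac{\alpha^2}{\nu^2}\theta^4\le\frac{\epsilon^2(f+\theta^2)^2}{4\cdot10^4}.$$
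By Chebyshev's inequality it satisfies the second bound in (5.1) with probability at least 3/4. Let $\tilde f$ be the median of $O(\log(1/\beta))$ independent copies. □

**Corollary 5.1.** *Let $t\le mn$, and append this sketch, with $L=O((N/t)\log N)$, to the index of Theorem 4.1. For any fixed $q$ and any fixed $B$ of rank at most $\rho$, one can estimate $\|A_q-B\|_F^2$ with relative error at most $\epsilon$ from $O(t)$ entries of $A_q$, with probability at least $1-\beta$.*

*Proof.* By (4.3), $\theta_q^2\le\tau_q^2\le f$. □

### 5.2 Building the index along a sequence of queries

Fix an additive tolerance $\xi>0$. *Accept* a $\theta$-answer if $\theta\le2\xi$ or $\tilde f\ge\theta^2/5$. Otherwise declare a *miss*.

**Lemma 5.2.** *An accepted $\theta$-answer satisfies*
$$\|A-B\|_F\le(1+\epsilon)\tau+\xi,\qquad|\tilde f-f|\le\epsilon(f+\xi^2). \tag{5.2}$$
*At a miss, $\max\{\tau,\xi\}<\theta/2$.*

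*Proof.* If $\tilde f\ge\theta^2/5$, then (5.1) gives $1.01f\ge0.19\theta^2$. Hence $0.43\theta\le\sqrt f\le1.1\tau+0.1\theta$, and so $\theta\le4\tau$. Thus acceptance implies $\theta\le\max\{4\tau,2\xi\}$. Substitute this in (5.1) and use $\tau^2\le f$ to obtain (5.2).

At a miss, $\xi<\theta/2$ and $0.99f<0.21\theta^2$. Therefore $\tau^2\le f<\theta^2/4$. □

**Theorem 5.1.** *Let $k$ queries be fixed in advance and revealed one at a time. Let $x\ne0$, $t\le\min\{N,mn\}$, and*
$$\Lambda\ge\max\{2,\ \|x\|\max_q\|T_q\|/\xi\},\qquad L=\lceil(N/t)\ln(1+N^2\Lambda^4)\rceil .$$
*There is a randomized algorithm that first reads $x$ and takes expected polynomial time for initialization and for each query. With probability at least 0.99:*

*(i) all its answers satisfy (5.2);*

*(ii) it reads $x$ again for at most $L$ queries, and reads only $O(t)$ entries of $A_q$ for each other query;*

*(iii) between queries it keeps $O\big(L\,(D+(m+n)\rho\epsilon^{-2}\log N\log((m+n)k))\big)$ cells.*

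*Proof.* Start with $V=\mathbb R^N$, $\delta=\|x\|^{-2}$ and no triples. Answer queries by Lemma 5.1 with $\beta=1/(100k^2)$, and apply the acceptance rule. At a miss, read $x$ and output $(A_q)_\rho$ with its exact squared error. Add the triple $(q,(A_q)_\rho,s)$ with $s=\max\{\tau_q,\xi\}$, and draw a new sketch.

At most $k$ sketches are used, and each is drawn afresh. With probability at least 0.99, each of them yields $\theta_q$-answers for all $k$ queries, as long as the summary has length at most $L$. Assume this event.

At a miss $s<\theta_q$ by Lemma 5.2. By Lemma 4.1(iii), the added form $G=T_q^*T_q/s^2$ has $d(G,H)>t$. Since $\ln(1+\mu)\ge\mu/(1+\mu)$,
$$\ln\det(H+G)-\ln\det H\ge d(G,H)>t .$$
After $j$ misses $H\preceq\delta(1+j\Lambda^2)I$, and so $jt\le N\ln(1+j\Lambda^2)$. The inequality $\ln(1+u)\le\sqrt u$ gives $j\le N^2\Lambda^2$, and substituting this back gives $j\le L$. Thus the length never exceeds $L$, and all three claims follow. □

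For example, take submatrices of an $n\times n$ matrix, fixed $\rho$ and $\epsilon$, $t=\lceil n^{3/2}\rceil$, and $k,\Lambda\le n^{O(1)}$. There are $O(\sqrt n\log n)$ misses. For $k\ge n$ the average access cost is $n^{3/2}\log^{O(1)}n$, including all readings of $M$.

## 6 LRA of submatrices with a sub-linear number of flops

In this section comparisons and operations with indices count as flops.

**Theorem 6.1.** *There is a constant $c>0$ such that the following holds for $\Gamma=2^{c(\log_2n)^{1/3}}$, every $M\in\mathbb R^{n\times n}$, and $\rho,1/\epsilon\le\Gamma$.*

*(i) Exhaustive pre-processing yields a random index of $O(n^2/\Gamma)$ cells. For each fixed submatrix $A$, a randomized algorithm then uses $O(n^2/\Gamma)$ flops and cells. With probability at least 0.99 it outputs an LRA of rank at most $\rho$ with Frobenius error at most $(1+\epsilon)\tau(A)$, and estimates the squared error with relative error at most $\epsilon$.*

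*(ii) Let $k$ submatrices be fixed in advance, with $\log_2k\le\Gamma$ and $1\le\log_2(\|M\|_F/\xi)\le\Gamma$. A randomized algorithm with expected polynomial time initialization has the following behavior with probability at least 0.99. It answers all the queries within (5.2) and keeps $O(n^2/\Gamma)$ cells between them. All but $\Gamma^{O(1)}$ queries cost $O(n^2/\Gamma)$ flops, and the others take expected polynomial time.*

We may assume that $n$ is large. Put $g=\lceil\Gamma^C\rceil$, $t=n^2/g$, $L=g^2+1$ and $\beta=1/(100k^2)$, with $k=1$ in part (i). We first choose the constant $C$ large and then $c$ small.

### 6.1 An index built on a list of rectangles

A *rectangle* is a set $\mathcal I\times\mathcal J$ of positions. Suppose that we have a list of at most $L$ rectangles $R_l$, with numbers $0\le s_1\le s_2\le\cdots$ and matrices $B_l$ of rank at most $\rho$. Assume that $M-B_l$ has Frobenius norm at most $s_l$ on $R_l$.

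Let $Z_p$ be the 0/1 matrix of the positions outside $R_1\cup\dots\cup R_p$, so that $Z_0$ is filled with ones. For a query rectangle $Q$, let $p$ be least such that $Z_p$ has at most $t$ ones in $Q$. It will exist for our lists. Put $\theta(Q)=s_p$, where $s_0=0$. We write $\circ$ for the entrywise product.

**Lemma 6.1.** *In expected polynomial time one can find factors of a matrix $\tilde Z_p$ of rank at most $n^{0.1}$ that differs from $Z_p$ in at most $n^2/L^4$ entries.*

*Proof.* For each $a=0,\dots,\lceil\log_2L\rceil$ draw $O(\log L)$ sets $U\subseteq\{1,\dots,p\}$, including each element independently with probability $2^{-a}$. Let $\tilde Z_p$ be the entrywise product, over all these sets, of the matrices $Z_0-\sum_{l\in U}\mathbf 1_{R_l}$. Each factor has rank at most $L+1$. The product therefore has rank at most $2^{O(\log^3L)}\le n^{0.1}$.

At an uncovered position all factors equal 1. Suppose that a position lies in $w$ of the rectangles $R_1,\dots,R_p$, where $2^{a-1}<w\le2^a$. A factor with this $a$ vanishes there with probability $w2^{-a}(1-2^{-a})^{w-1}>1/6$. So the expected number of wrong entries can be made at most $n^2/(2L^4)$. Check the outcome and repeat if necessary. □

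**Lemma 6.2.** *From $M$ and the list one can build, in expected polynomial time, a random index of $O(n^2/\Gamma)$ cells. For each fixed $Q$ it yields a $\theta(Q)$-answer for the submatrix $A=M_Q$ in $O(n^2/\Gamma)$ flops, with probability at least $1-\beta$.*

*Proof.* For each $p$ write
$$M\circ(Z_0-Z_p)=M'_p+E_p,\qquad M'_p=\sum_{l\le p}B_l\circ(Z_{l-1}-Z_l).$$
The masks $Z_{l-1}-Z_l$ have disjoint supports, contained in $R_l$. Hence $\|E_p\|_F^2\le Ls_p^2$.

Put $\eta=\epsilon/(20\sqrt{8\rho})$. Let $F_p$ be $M'_p$ plus the $\lceil L/\eta^2\rceil$-truncation of $E_p$. Then
$$\|M\circ(Z_0-Z_p)-F_p\|\le\eta s_p. \tag{6.1}$$
By Lemma 6.1, $F_p$ is the sum of a matrix of rank at most $n^{0.1+o(1)}$ and a matrix with at most $n^2/L^3$ nonzero entries.

Store the list, and store all $Z_p$ and $F_p$ as sums of low rank and sparse matrices. For each $E_p\neq0$, also store $O(L^2\epsilon^{-2}\log(1/\beta))$ of its entries, sampled independently with probabilities proportional to their squares. The total is $O(n^2/L^2)+n^{1.1+o(1)}$ cells.

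A query $Q=\mathcal I\times\mathcal J$ is answered in four steps.

*1. Count the uncovered positions.* Multiply the matrices $Z_p$ by the indicator vector of $\mathcal J$. This gives $p$, $\theta=\theta(Q)$, and the number of uncovered positions in each row of $Q$. Call a row *heavy* if this number exceeds $n/\sqrt g$. Read the heavy rows, of which there are at most $n/\sqrt g$. Let $Q'$ be the rest of $Q$.

*2. Locate the uncovered positions in $Q'$.* Hash $\mathcal J$ at random into $w=\lceil2n/\sqrt g\rceil$ buckets. Let $Y'$ be the $n\times w$ incidence matrix, and let $Y''=\operatorname{diag}(1,\dots,n)Y'$. Compute $Z_pY'$ and $Z_pY''$. By Theorem A.3 this takes $nw\log^{O(1)}n$ flops.

Wherever $Z_pY'$ has an entry 1, the same entry of $Z_pY''$ names the column of an uncovered position. Each uncovered position of $Q'$ is found in this way with probability at least 1/2. Repeat $O(\log(n/\beta))$ times, and read the entries found.

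*3. Approximate.* Let $\widehat A$ equal $M$ on the heavy rows and $F_p+M\circ Z_p$ on $Q'$. By (6.1), $\|A-\widehat A\|\le\eta\theta$. Multiplying $\widehat A$ or $\widehat A^*$ by a vector costs $O(n^2/\sqrt g)$ flops.

Run the algorithm of Theorem A.2 with $\epsilon'=\epsilon^2/(400\rho)$, $O(\log(1/\beta))$ times. Keep the output $U$ with the largest $\|U^*\widehat A\|_F$, and let $B=UU^*\widehat A$. (If $\widehat A$ has fewer than $\rho$ rows or columns, take $B=\widehat A$.) Since $\sigma_{\rho+1}(\widehat A)\le\tau+\theta$, Lemma 2.1 applies with $\sqrt\Delta=\epsilon(\tau+\theta)/20$. It gives the first bound in (5.1).

*4. Estimate the error.* Sum $(M-B)_{ij}^2$ directly over the entries read. Let $X$ and $E$ be the restrictions to $Q'$ of $M'_p-B\circ(Z_0-Z_p)$ and of $E_p$. The remaining part of $f$ is
$$\|X+E\|_F^2=\|X\|_F^2+\langle E,2X+E\rangle .$$
The first term is the sum over $l\le p$ of the inner products on $Q'$ of $Z_{l-1}-Z_l$ with $(B_l-B)\circ(B_l-B)$. The latter matrix has rank at most $4\rho^2$. So this term is computed exactly by $O(L\rho^2)$ products of the matrices $Z_l$ with vectors.

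For the second term, a stored sample $(i,j)$ gives the unbiased estimate $\|E_p\|_F^2(2X_{ij}/E_{ij}+1)$ if $(i,j)\in Q'$, and 0 otherwise. It costs $O(L+\rho)$ flops. Its second moment is at most
$$\|E_p\|_F^2\,\|2X+E\|_F^2\le L\theta^2\big(2\sqrt f+\sqrt L\,\theta\big)^2\le8L^2(f+\theta^2)^2 .$$
The samples are independent of $B$, so a median of means gives the second bound in (5.1).

The four steps cost $\Gamma^{O(1)}n^2/\sqrt g+n^{1.1+o(1)}$ flops, where the exponent of $\Gamma$ does not depend on $C$. This is $O(n^2/\Gamma)$ for large $C$. □

### 6.2 Choosing the list

*Proof of Theorem 6.1.* (i) Go through all rectangles $Q$ in nondecreasing order of $\tau(M_Q)$. Append $Q$ to the list, with $(M_Q)_\rho$ and $s=\tau(M_Q)$, if more than $t$ of its positions are still uncovered. At most $g$ rectangles are appended.

After its turn, $Q$ has at most $t$ uncovered positions, and all numbers listed so far are at most $\tau(M_Q)$. Thus $\theta(Q)\le\tau(M_Q)$ for every $Q$. Apply Lemma 6.2 and (5.1).

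(ii) Start with the full rectangle, $B_1=0$ and $s_1=\|M\|_F$. Answer queries by Lemma 6.2 and apply the acceptance rule. At a miss, answer exactly, insert $Q$ with $(M_Q)_\rho$ and $s=\max\{\tau(M_Q),\xi\}$, and rebuild the index. The failure probability is bounded as in Theorem 5.1.

Define the *level* of a position as the least $s_l$ over the listed rectangles containing it. Levels never increase, and they stay in $[\xi,\|M\|_F]$. At a miss, more than $t$ positions of $Q$ have level at least $\theta(Q)$, by the minimality of $p$. By Lemma 5.2 the insertion at least halves all these levels. Hence there are at most $g\log_2(\|M\|_F/\xi)\le g^2$ misses, and the list never has more than $L$ members. □

**Remark 6.1.** For small $\epsilon$ and $\xi$, an answer satisfying (5.2) decides whether a submatrix of a 0/1 matrix vanishes. By [HKNS15], doing this in amortized $n^{2-\Omega(1)}$ bit operations after polynomial time pre-processing would refute the Online Matrix-Vector conjecture.

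# Appendix

## A Background for randomized matrix computations

**Theorem A.1.** [T15, Theorem 5.1.1 and Corollary 6.2.1].

*(i) Let $X_i$ be independent $N\times N$ matrices with $0\preceq X_i\preceq I$ and $\sum_i\mathbb EX_i=\mu I$. Then $\lambda_{\min}(\sum_iX_i)\le\mu/2$ with probability at most $Ne^{-\mu/8}$.*

*(ii) Let a random $m\times n$ matrix satisfy $\|X\|\le b$ and $\|\mathbb EXX^*\|,\|\mathbb EX^*X\|\le v$. Put $\lambda=\ln((m+n)/\beta)$. With probability at least $1-\beta$, the average of $\nu$ independent copies of $X$ is within $O(\sqrt{v\lambda/\nu}+b\lambda/\nu)$ of $\mathbb EX$ in the spectral norm.*

**Theorem A.2.** [MM15, Theorem 1, with the per-vector bounds summed.] *Let $A$ have between $\rho$ and $n$ rows and columns, and let $0<\epsilon'<1$. Randomized block Krylov iteration computes a matrix $U$ with $\rho$ orthonormal columns such that, with probability at least 0.99,*
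$$\|A-UU^*A\|_F^2\le\tau(A)^2+\rho\epsilon'\sigma_{\rho+1}^2(A).$$
*It uses $O(\rho\log n/\sqrt{\epsilon'})$ products of $A$ and $A^*$ with vectors, and $n(\rho\log n/\epsilon')^{O(1)}$ other flops.*

**Theorem A.3.** [C82]; see also [W14]. *A $w\times r$ matrix and an $r\times w$ matrix with $r\le w^{0.17}$ can be multiplied in $w^2\log^{O(1)}w$ flops.*

## B Hard inputs for LRA after pre-processing

We use the following result of Razborov [R92]. Two players hold subsets $a$ and $z$ of a $K$-element set, with $|a\cap z|\le1$. To decide whether $a\cap z$ is empty with error probability at most 1/3, they must exchange $\Omega(K)$ bits, even with shared randomness.

**Theorem B.1.** *There is a constant $c>0$ such that the following holds for large $n$ and any $\rho\ge1$. Let a possibly randomized scheme map each $n\times n$ 0/1 matrix to an index of $S\le cn^2/\log n$ bits. Suppose that for every submatrix $A$ it reads at most $t$ entries of the matrix, adaptively. Suppose also that with probability at least $1-1/(10n)$ its output has error within some finite factor of $\tau(A)$. Then*
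$$(S+n)\,t=\Omega(n^3/\log^2n).$$
*In particular, every such scheme has $S+t=\Omega(n^{3/2}/\log n)$.*

*Proof.* Let $L=\lceil C(S+n)(\log n)/n\rceil$ for a large constant $C$. For small $c$ we have $L\le n/2$. Take $L$ disjoint strips of $w=\lfloor n/L\rfloor$ columns. Call the intersection of a row and a strip a *segment*. There are $K=nL$ segments.

Alice and Bob hold sets $a$ and $z$ of segments with $|a\cap z|\le1$. Using shared randomness, they independently mark one uniformly random position in every segment. Let $M$ have ones at the marked positions of the segments in $z$, and zeros elsewhere. Bob sends the index of $M$.

For each strip, Alice queries the submatrix formed by her segments in that strip. If $a\cap z$ is empty, all these submatrices vanish. Otherwise one of them is a δ-matrix. In both cases all optimal errors are zero, so correct outputs are exact and solve the problem.

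Alice knows that every unmarked entry is zero. When the algorithm reads a new marked position, which we call a *hit*, she asks Bob for its value. This costs $O(\log n)$ bits.

To bound the number of hits, fix $a$, $z$, the coins of the scheme, and an arbitrary $S$-bit string in place of the index. Stop each query after $t$ reads, so that there are at most $Lt$ reads in all. At most $2Lt/w$ hits occur in segments where at least $w/2$ positions have already been read. Any other read is a hit with conditional probability at most $2/w$. Hence the number $X$ of the other hits satisfies
$$\mathbb E\,2^X\le(1+2/w)^{Lt}\le2^{3Lt/w}.$$
Apply Markov's inequality and a union bound over all $2^S$ strings. With probability at least 31/32, the true index also produces at most $5Lt/w+S+5$ hits. Alice stops if this number is exceeded.

The protocol errs with probability at most $1/32+L/(10n)<1/3$. It exchanges $O\big((S+1+L^2t/n)\log n\big)$ bits, and this must be $\Omega(nL)$. For large $C$ the term $(S+1)\log n$ accounts for at most half of that lower bound. Therefore $t=\Omega(n^2/(L\log n))$, which is the claim. □

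For 0/1 matrices and fixed $\rho$ and $\epsilon$, Theorem 4.1 gives $St=O(n^3\log^2n)$, with $S$ measured in bits. The two bounds agree up to logarithmic factors.

## References

[AC09] N. Ailon, B. Chazelle, The Fast Johnson–Lindenstrauss Transform and Approximate Nearest Neighbors, *SIAM J. Comput.*, **39**, 302–322, 2009.

[AW17] J. Alman, R. Williams, Probabilistic Rank and Matrix Rigidity, *Proc. STOC*, 2017.

[B00] M. Bebendorf, Approximation of Boundary Element Matrices, *Numer. Math.*, **86**, 565–589, 2000.

[BCW20] A. Bakshi, N. Chepurko, D. P. Woodruff, Robust and Sample Optimal Algorithms for PSD Low-Rank Approximation, *Proc. FOCS*, 2020. arXiv:1912.04177.

[C82] D. Coppersmith, Rapid Multiplication of Rectangular Matrices, *SIAM J. Comput.*, **11**, 467–471, 1982.

[CD13] J. Chiu, L. Demanet, Sublinear Randomized Algorithms for Skeleton Decompositions, *SIAM J. Matrix Anal. Appl.*, **34**, 2013. arXiv:1110.4193.

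[CJMW20] Y. Cheng, Z. Jiang, K. Munagala, K. Wang, Group Fairness in Committee Selection, *ACM Trans. Economics and Computation*, **8**, 2020.

[CKL18] D. Chakraborty, L. Kamma, K. G. Larsen, Tight Cell Probe Bounds for Succinct Boolean Matrix-Vector Multiplication, *Proc. STOC*, 2018.

[CLMMPS15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform Sampling for Matrix Approximation, *Proc. ITCS*, 2015.

[CMM17] M. B. Cohen, C. Musco, C. Musco, Input Sparsity Time Low-Rank Approximation via Ridge Leverage Score Sampling, *Proc. SODA*, 2017.

[CNW16] M. B. Cohen, J. Nelson, D. P. Woodruff, Optimal Approximate Matrix Product in Terms of Stable Rank, *Proc. ICALP*, 2016.

[CW09] K. L. Clarkson, D. P. Woodruff, Numerical Linear Algebra in the Streaming Model, *Proc. STOC*, 205–214, 2009.

[DMM08] P. Drineas, M. W. Mahoney, S. Muthukrishnan, Relative-Error CUR Matrix Decompositions, *SIAM J. Matrix Anal. Appl.*, **30**, 844–881, 2008.

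[EKN26] E. N. W. Epperly, D. Kressner, Y. Nakatsukasa, Randomized Algorithms in Numerical Linear Algebra for Scientific Computing, arXiv:2610.38157, 2026.

[FK99] A. Frieze, R. Kannan, Quick Approximation to Matrices and Applications, *Combinatorica*, **19**, 175–220, 1999.

[HKNS15] M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak, Unifying and Strengthening Hardness for Dynamic Problems via the Online Matrix-Vector Multiplication Conjecture, *Proc. STOC*, 2015.

[JMW20] Z. Jiang, K. Munagala, K. Wang, Approximately Stable Committee Selection, *Proc. STOC*, 2020.

[KMS25] M. Kapralov, C. Musco, K. Sheth, Sublinear Time Low-Rank Approximation of Hankel Matrices, arXiv:2511.21418, 2025.

[LW17] K. G. Larsen, R. Williams, Faster Online Matrix-Vector Multiplication, *Proc. SODA*, 2017.

[MM15] C. Musco, C. Musco, Randomized Block Krylov Methods for Stronger and Faster Approximate Singular Value Decomposition, *Proc. NIPS*, 2015.

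[MS24] C. Musco, K. Sheth, Sublinear Time Low-Rank Approximation of Toeplitz Matrices, arXiv:2404.13757, 2024.

[MW17] C. Musco, D. P. Woodruff, Sublinear Time Low-Rank Approximation of Positive Semidefinite Matrices, *Proc. FOCS*, 2017. arXiv:1704.03371.

[PLSZ19] V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, CUR Low Rank Approximation of a Matrix at Sub-linear Cost, arXiv:1906.04112, 2019.

[R92] A. A. Razborov, On the Distributional Complexity of Disjointness, *Theoret. Comput. Sci.*, **106**, 385–390, 1992.

[S16] S. Sra, Positive Definite Matrices and the S-Divergence, *Proc. Amer. Math. Soc.*, **144**, 2787–2797, 2016.

[T93] J. Tarui, Probabilistic Polynomials, AC⁰ Functions and the Polynomial-Time Hierarchy, *Theoret. Comput. Sci.*, **113**, 167–183, 1993.

[T00] E. E. Tyrtyshnikov, Incomplete Cross Approximation in the Mosaic-Skeleton Method, *Computing*, **64**, 367–380, 2000.

[T15] J. A. Tropp, An Introduction to Matrix Concentration Inequalities, *Foundations and Trends in Machine Learning*, **8**, 1–230, 2015.

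[W14] R. Williams, Faster All-Pairs Shortest Paths via Circuit Complexity, *Proc. STOC*, 2014.
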